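\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^n_\downarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}

\begin{document}

\title{The Proximity Operator of the Ordered Weighted\\ Log-sum Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prater-Bennette, Shen and Tripp found the proximity operator of the log-sum penalty by reducing it to one variable. No such reduction is available in general when the $i$th largest magnitude, or the $i$th singular value, has its own weight. The pool-adjacent-violators algorithm is known to be exact for small weights, but beyond that range only local optimality has been guaranteed. This paper determines the proximity operator for arbitrary nonnegative weights. We describe all global minimizers explicitly and compute one with $O(n)$ arithmetic operations, square roots and logarithms after sorting, with no root-finding. The results extend to a class of concave penalties that includes the fractional powers. We also identify the limit of the iteratively reweighted $\ell_1$ method started from the data, decide exactly when this limit is optimal, and prove that a truncation of it is optimal under a hypothesis of Gagneux, Massias and Soubies. An example shows that some such hypothesis is needed.
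\end{abstract}

\section{Introduction}
The ordered weighted log-sum penalty is
\begin{equation}\label{eq:f}
f(x):=\sum_{i=1}^n \lambda_i\, g(|x|_{[i]}), \qquad g(t):=\log\left(1+\frac{t}{\epsilon}\right),
\end{equation}
where $\epsilon>0$, the weights $\lambda_1,\dots,\lambda_n$ are nonnegative, and $|x|_{[1]}\ge\dots\ge|x|_{[n]}$ are the sorted magnitudes of the entries of $x\in\R^n$. Equal weights give the log-sum penalty of compressive sensing \cite{CWB}. Decreasing weights give a less biased version of the sorted $\ell_1$ norm \cite{BBSC,ZF}, which groups coefficients as well as selecting them \cite{FZ,GMS}.

A proximal method for a model with this penalty has to solve
\begin{equation}\label{P1}\tag{P\textsubscript{1}}
\min\left\{\frac12\|x-z\|^2+f(x): x\in\R^n\right\}.
\end{equation}
We write $\prox_f(z)$ for the set of global minimizers. The corresponding step in low-rank optimization, for a weighted form of the log-det penalty of \cite{FHB}, is
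\begin{equation}\label{P2}\tag{P\textsubscript{2}}
\min\left\{\frac12\|X-Z\|_F^2+\sum_{i=1}^{n}\lambda_i\, g(\sigma_i(X)): X\in\R^{n_1\times n_2}\right\},
\end{equation}
where $n=\min\{n_1,n_2\}$ and $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ are the singular values of $X$.

Prater-Bennette, Shen and Tripp \cite{PST} solved both problems for equal weights, and found where the iteratively reweighted $\ell_1$ method misses the solution. Nondecreasing weights cause no new difficulty, because the scalar solutions can be chosen in the right order; this fact is used for related penalties in \cite{CDC,WSNM}. For other weights the coordinates are coupled.

The closest earlier work on the coupled problem is that of Gagneux, Massias and Soubies \cite{GMS}, who treat nonincreasing weights. They show that the pool-adjacent-violators (PAV) algorithm solves \eqref{P1} when $\lambda_1<\epsilon^2$, in which case the problem is convex. Without this restriction they characterize the local minimizers and prove that PAV finds one. Under a further hypothesis on the weights they obtain a necessary condition for global optimality, on which they base a heuristic called D-PAV. Other nonconvex problems with order constraints have been handled by discretization \cite{Bach} and by dynamic programming \cite{Cui}.

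Here we solve \eqref{P1} and \eqref{P2} globally, with no condition on the size or the order of the weights. Theorem~\ref{thm:set} gives the whole set of solutions by an explicit recursion. Our main result, Theorem~\ref{thm:linear}, computes a solution in $O(n)$ operations after sorting. Thus the nonconvex problem has the same order of cost as the proximity operator of the convex sorted $\ell_1$ norm. The algorithm is governed by transcendental thresholds, like the one located by bisection in \cite{PST}, but it never has to compute them. Operation counts refer to exact real arithmetic throughout.

Section~\ref{sec:vector} proves these two theorems. Section~\ref{sec:rw} determines the limit of the reweighted $\ell_1$ method for a range of initial guesses, and shows when truncating this limit repairs it. Section~\ref{sec:matrix} treats \eqref{P2}, and Section~\ref{sec:conclusions} concludes.

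\section{Solutions to Problem~\eqref{P1}}\label{sec:vector}
Subsection~\ref{sub:basic} collects the lemmas on which everything rests. Subsection~\ref{sub:set} describes $\prox_f$, and Subsection~\ref{sub:linear} evaluates it in linear time. We use only the following properties of $g$:
\begin{equation}\label{A}\tag{A}
g\in C[0,\infty)\cap C^2(0,\infty),\quad g(0)=0,\quad g'>0,\quad g''<0,\quad g''\text{ is strictly increasing}.
\end{equation}
This is essentially the class studied in \cite[Section~IV]{GMS}. Besides the logarithm, it contains $t^\nu$ for $0<\nu<1$, as well as $t/(t+\epsilon)$ and $1-e^{-t/\epsilon}$.

\subsection{Basic Properties}\label{sub:basic}
Let $\Rd:=\{x\in\R^n: x_1\ge\dots\ge x_n\ge0\}$ and $|x|_\downarrow:=(|x|_{[1]},\dots,|x|_{[n]})$. Fix $z$, put $y:=|z|_\downarrow$, and define
$$
q_i(t):=\frac12t^2-y_it+\lambda_ig(t),\qquad Q(x):=\sum_{i=1}^nq_i(x_i).
$$
Let $M$ be the set of minimizers of $Q$ on $\Rd$. The first lemma is the usual reduction for sorted penalties \cite{BBSC,GMS}.

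\begin{lemma}\label{lem:sort}
A vector $x$ belongs to $\prox_f(z)$ if and only if $Sz=y$ and $Sx\in M$ for some signed permutation matrix $S$.
\end{lemma}
\begin{proof}
The objective of \eqref{P1} equals $Q(|x|_\downarrow)+\frac12\|z\|^2+\big(\langle|x|_\downarrow,y\rangle-\langle x,z\rangle\big)$. The last term is nonnegative by the rearrangement inequality, and it vanishes if one signed permutation sorts both $x$ and $z$. Conversely, if it vanishes, then $x_iz_i\ge0$ and $(|x_i|-|x_j|)(|z_i|-|z_j|)\ge0$ for all $i,j$, since otherwise a change of sign or an exchange of two magnitudes would increase $\langle x,z\rangle$. Ordering the indices by $|x_i|+|z_i|$ then sorts both vectors.
\end{proof}

A \emph{block} is a nonempty set $B=[j,k]$ of consecutive indices. Let $y_B$ and $\lambda_B$ be the averages of $y_i$ and $\lambda_i$ over $B$, and set
$$
q_B:=\sum_{i\in B}q_i,\qquad \bar q_B(t):=\frac{q_B(t)}{|B|}=\frac12t^2-y_Bt+\lambda_Bg(t).
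$$
Let $\rho(B)$ be the largest zero of $q_B'$ in $(0,\infty)$, with $\rho(B):=0$ if there is none. For the logarithm this is the root found in \cite{PST}:
\begin{equation}\label{eq:rho}
\rho(B)=\begin{cases}
\max\left\{0,\ \frac12(y_B-\epsilon)+\sqrt{\frac14(y_B+\epsilon)^2-\lambda_B}\right\},&\text{if }(y_B+\epsilon)^2\ge4\lambda_B;\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
The next lemma records the scalar facts from \cite{PST,GMS} in the form that we need.

\begin{lemma}\label{lem:scalar}
For every block $B$ the following hold.
\begin{enumerate}[(i)]
\item $q_B'$ has at most two zeros in $(0,\infty)$ and is positive on $(\rho(B),\infty)$.
\item If $0<s<\rho(B)$ and $q_B'(s)\ge0$, then $q_B''(s)<0$ and $q_B'>0$ on $(0,s)$.
\item A point $s>0$ is a local minimizer of $q_B$ if and only if $s=\rho(B)$ and $q_B''(s)>0$.
\item If $B$ is the disjoint union of blocks $A$ and $C$, then $\rho(B)\le\max\{\rho(A),\rho(C)\}$.
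\end{enumerate}
\end{lemma}
\begin{proof}
The function $q_B'$ tends to $+\infty$ at infinity. It is strictly convex if $\lambda_B>0$, and affine with positive slope otherwise. This gives (i), and (i) gives (iv). In (ii) we have $q_B'(s)\ge q_B'(\rho(B))$, which forces $q_B''<0$ on $(0,s]$. A local minimizer $s>0$ has $q_B'(s)=0\le q_B''(s)$, so $s=\rho(B)$ by (ii). If $q_B''(s)$ were zero, strict convexity would make $q_B'$ positive on both sides of $s$, which is impossible. The converse in (iii) is clear.
\end{proof}

The ordering of $y$ enters through the following single-crossing property, which will take the place of convexity.

\begin{lemma}\label{lem:cross}
Let the block $A$ lie to the left of the block $C$, and let $s>0$. If $\bar q_A'(s)\ge\bar q_C'(s)$, then $\bar q_A'\ge\bar q_C'$ on $(0,s]$. The same holds with both inequalities strict.
\end{lemma}
\begin{proof}
We have $\bar q_A'-\bar q_C'=(\lambda_A-\lambda_C)g'-(y_A-y_C)$ and $y_A\ge y_C$. If this function is nonnegative at $s$, then $\lambda_A\ge\lambda_C$, so it is nonincreasing.
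\end{proof}

For consecutive blocks $B_1,\dots,B_k$ and a number $\tau\ge0$, consider the restricted problem
\begin{equation}\label{R}\tag{R}
\min\Big\{\sum_{j=1}^kq_{B_j}(u_j): u_1\ge\dots\ge u_k\ge\tau\Big\}.
\end{equation}
We identify $u$ with the vector that equals $u_j$ on $B_j$. The solution set is nonempty and compact. The coordinatewise maximum and minimum of two feasible vectors are feasible, and the sum of their costs is that of the original pair. So the solution set is closed under maxima, and it has a \emph{greatest} element. We denote the greatest element of $M$ by $x^\star$.

A \emph{run} of a vector is a maximal block on which it is constant. The value of a run can be moved in both directions if it exceeds $\tau$. Hence Lemma~\ref{lem:scalar}(iii) gives:
\begin{equation}\label{eq:run}
\text{if a solution of \eqref{R} has a run $A$ with value $s>\tau$, then $s=\rho(A)$.}
\end{equation}

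\begin{lemma}\label{lem:pool}
Let $u$ be the greatest solution of \eqref{R}. Let $A$ and $C$ be adjacent blocks, each a union of some of the $B_j$, on which $u$ takes constant values $\alpha>\beta$ respectively. Then $\rho(A)>\rho(C)$.
\end{lemma}
\begin{proof}
Giving $A$ any value in $[\beta,\alpha]$ is feasible. Hence $q_A(\alpha)\le q_A(\beta)$, and $\alpha\le\rho(A)$ by Lemma~\ref{lem:scalar}(i). Suppose that $s:=\rho(C)\ge\rho(A)$. Then $s\ge\alpha>0$ and $\bar q_A'(s)\ge0=\bar q_C'(s)$. By Lemma~\ref{lem:cross},
$$
\bar q_C(\alpha)-\bar q_C(\beta)\le\bar q_A(\alpha)-\bar q_A(\beta)\le0.
$$
Raising $u$ to $\alpha$ on $C$ therefore gives a larger solution, a contradiction.
\end{proof}

\subsection{The Proximity Operator of $f$}\label{sub:set}
For $1\le j\le n$, let $M_j$ and $\mu_j$ be the solution set and the optimal value of the tail problem
$$
\min\Big\{\sum_{i=j}^nq_i(x_i):x_j\ge\dots\ge x_n\ge0\Big\},
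$$
and let $w_j$ be the first entry of its greatest solution. Thus $M_1=M$. We let $M_{n+1}$ consist of the empty vector and put $\mu_{n+1}=w_{n+1}=0$.

In a nonconvex problem, deleting an inactive constraint can create better solutions far away. The next result shows that this does not happen to a tail.

\begin{proposition}\label{prop:tail}
Let $x\in M_j$ and $x_k>x_{k+1}$, where $j\le k<n$. Then $w_{k+1}\le x_k$ and $(x_{k+1},\dots,x_n)\in M_{k+1}$.
\end{proposition}
\begin{proof}
Put $\alpha:=x_k$, $\beta:=x_{k+1}$ and $s:=w_{k+1}$, and suppose that $s>\alpha$. Let $A$ be the run of $x$ ending at $k$, and let $C=[k+1,l]$ be the first run of the greatest element $u$ of $M_{k+1}$. By \eqref{eq:run}, $\rho(A)=\alpha$ and $\rho(C)=s$.

We first show that $x$ can be made constant on $C$ at no cost. If $E$ is a proper initial segment of $C$, then $u$ can be raised on $E$, so $q_E'(s)\ge0\ge q'_{C\setminus E}(s)$. By Lemma~\ref{lem:cross}, $\bar q_E'\ge\bar q_{C\setminus E}'$, and hence $\bar q_E'\ge\bar q_C'$, on $(0,s]$. Thus $D_i:=q_{[k+1,i]}-(i-k)\bar q_C$ is nondecreasing on $[0,s]$ for $i\in C$, and $D_l=0$. Put $\Gamma:=\sum_{i\in C}q_i(x_i)$. Summation by parts gives
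$$
\Gamma-\frac1{|C|}\sum_{i\in C}q_C(x_i)=\sum_{i=k+1}^{l-1}\big(D_i(x_i)-D_i(x_{i+1})\big)\ge0.
$$
On the other hand, $q_C(x_i)\ge\Gamma$ for every $i\in C$, because giving all of $C$ the value $x_i$ is feasible. So all these numbers equal $\Gamma$. In particular $q_C(\beta)=\Gamma$.

Now $\bar q_A'(s)>0=\bar q_C'(s)$, and Lemma~\ref{lem:cross} yields
$$
\bar q_C(\alpha)-\bar q_C(\beta)<\bar q_A(\alpha)-\bar q_A(\beta)\le0.
$$
Giving $C$ the value $\alpha$ is feasible and strictly improves $x$, a contradiction. Hence $w_{k+1}\le x_k$. The tail of $x$ can therefore be replaced by $u$, so it must itself be optimal.
\end{proof}

Together with Lemma~\ref{lem:sort} and formula \eqref{eq:rho}, the following theorem lists every solution of \eqref{P1}.

\begin{theorem}\label{thm:set}
Let $\lambda_1,\dots,\lambda_n\ge0$. Put $\rho_{jk}:=\rho([j,k])$ and $K_j:=\{k\in[j,n]:\rho_{jk}\ge w_{k+1}\}$. For $j=n,\dots,1$,
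$$
\mu_j=\min\Big(\{0\}\cup\big\{q_{[j,k]}(\rho_{jk})+\mu_{k+1}:k\in K_j\big\}\Big).
$$
The set $M_j$ consists of the vectors
$$
(\underbrace{\rho_{jk},\dots,\rho_{jk}}_{k-j+1},u),\qquad k\in K_j,\quad q_{[j,k]}(\rho_{jk})+\mu_{k+1}=\mu_j,\quad u\in M_{k+1},
$$
together with the zero vector if $\mu_j=0$.
\end{theorem}
\begin{proof}
The zero vector is feasible with cost $0$. For $k\in K_j$ and $u\in M_{k+1}$, the vector $(\rho_{jk},\dots,\rho_{jk},u)$ is feasible with cost $q_{[j,k]}(\rho_{jk})+\mu_{k+1}$. Conversely, let $x\in M_j$ be nonzero, with first run $[j,k]$. Its value there is $\rho_{jk}$ by \eqref{eq:run}. By Proposition~\ref{prop:tail}, or trivially if $k=n$, we have $k\in K_j$ and the rest of $x$ lies in $M_{k+1}$.
\end{proof}

For $n=1$ the theorem selects $0$, $\rho_{11}$ or both according to the sign of $q_1(\rho_{11})$, as in \cite[Propositions~1 and~2]{PST}. In general it represents the finite set $M$ in $O(n^2)$ operations. For almost every $z$ the set $\prox_f(z)$ is a singleton, since its elements are subgradients at $z$ of the finite convex function $z\mapsto\max_x\{\langle x,z\rangle-\frac12\|x\|^2-f(x)\}$.

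\subsection{Evaluation in Linear Time}\label{sub:linear}
Add a dummy index $n+1$, with $x^\star_{n+1}:=0$ and $\rho(B):=0$ for every block $B$ containing $n+1$. Call a partition of $[1,n+1]$ into consecutive blocks $B_1,\dots,B_{m+1}$ \emph{admissible} if $x^\star$ is constant on each block and the values $v_j:=\rho(B_j)$ satisfy
$$
v_1>\dots>v_m>v_{m+1}=0.
$$
In this case $x^\star$ vanishes on $B_{m+1}$, and the rest of it is the greatest solution of \eqref{R} with $k=m$ and $\tau=0$.

By \emph{pooling} we mean merging a block $A$ with its right neighbor $C$ when $\rho(A)\le\rho(C)$. If $x^\star$ is constant on $A$ and on $C$, it is then constant on $A\cup C$. This is Lemma~\ref{lem:pool} when $n+1\notin C$. When $n+1\in C$, it holds because $q_A$ is strictly increasing. The PAV algorithm \cite{BCU,GMS} starts from singletons and pools as long as possible. It therefore produces an admissible partition, in $O(n)$ operations. We call the vector $\hat x\in\Rd$ that equals $\rho(B)$ on each of these blocks $B$ the \emph{PAV vector}.

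The vector $\hat x$ need not be optimal, because several correctly ordered blocks may gain by falling together to a lower value. To detect this, fix any admissible partition and define, for $0\le a<r\le m$,
$$
\Phi_{a,r}(t):=\sum_{j=a+1}^r\big(q_{B_j}(t)-q_{B_j}(v_j)\big),\qquad
c_{a,r}:=\sup\big(\{0\}\cup\{t\ge0:\Phi_{a,r}(t)<0\}\big).
$$
The function $\Phi_{a,r}$ is continuous, tends to $+\infty$, and has finitely many zeros. Two consequences will be used repeatedly.
\begin{itemize}
\item For $s\ge0$, we have $c_{a,r}>s$ if and only if $\Phi_{a,r}(t)<0$ for some $t\ge s$.
\item If $c_{a,r}>0$, then $\Phi_{a,r}$ vanishes at $c_{a,r}$ and is negative immediately to its left.
\end{itemize}
Put $d_0:=-1$ and, for $1\le r\le m$,
$$
d_r:=\max_{0\le a<r}c_{a,r},\qquad \pi(r):=\max\{a<r:d_a<d_r\}.
$$
These quantities depend only on $B_1,\dots,B_r$. We call $r$ \emph{stable} if $d_r\le v_{r+1}$.

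\begin{lemma}\label{lem:shape}
Let $1\le k\le m$ and $0\le\tau\le v_k$, and let $u$ be the greatest solution of \eqref{R}. Then $u_j\le v_j$ for all $j\le k$. Suppose that $u\ne(v_1,\dots,v_k)$, and let $A=B_{a+1}\cup\dots\cup B_b$ be the first run of $u$ on which the two vectors are not identical. Then the value $s$ of this run satisfies $s<c_{a,b}$, and either $b=k$ or $b$ is unstable.
\end{lemma}
\begin{proof}
If $j$ were the last index with $u_j>v_j$, then lowering $u_j$ to $v_j$ would be feasible and would reduce the cost. This proves the first claim.

Since $u_j=v_j$ for $j\le a$, replacing $u_j$ by $v_j$ for $a<j\le b$ gives a feasible vector that dominates $u$ and differs from it. That vector is not a solution. Hence $\Phi_{a,b}(s)<0$, and $s<c_{a,b}$. If $b<k$, then $s>u_{b+1}\ge\tau$, so \eqref{eq:run} and Lemma~\ref{lem:pool} give $s=\rho(A)>v_{b+1}$. Thus $d_b>v_{b+1}$.
\end{proof}

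\begin{proposition}\label{prop:stable}
If $1,\dots,m$ are all stable, then $x^\star$ equals $v_j$ on $B_j$ for every $j$. If $1\le r\le m$ and $1,\dots,r-1$ are stable, then the following hold with $p:=\pi(r)$.
\begin{enumerate}[(i)]
\item $d_r\le v_r$.
\item $d_r=c_{p,r}$.
\item If $r$ is unstable, then the vector with values $v_j$ on the blocks $B_j$ is not in $M$, and $x^\star$ is constant on $B_{p+1}\cup\dots\cup B_{\max\{r,\,p+2\}}$.
\end{enumerate}
\end{proposition}
\begin{proof}
If all indices are stable and $x^\star$ is not as claimed, then Lemma~\ref{lem:shape} with $k=m$ and $\tau=0$ gives $b=m$ and $0\le s<d_m\le v_{m+1}=0$, which is absurd.

Now assume that $1,\dots,r-1$ are stable. We shall use the following observation:
\begin{equation}\label{eq:obs}
\text{if $u$ solves \eqref{R}, $a<r\le k$, and $u_j=v_j$ for all $j\le a$, then $d_a\le u_{a+1}$.}
\end{equation}
Otherwise $\Phi_{a',a}(t)<0$ for some $a'<a$ and some $t$ with $u_{a+1}\le t<d_a\le v_{a+1}$, and giving $B_{a'+1},\dots,B_a$ the value $t$ would improve $u$.

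(i) For $t\ge v_r\ge d_{r-1}$, both terms of $\Phi_{a,r}(t)=\Phi_{a,r-1}(t)+\big(q_{B_r}(t)-q_{B_r}(v_r)\big)$ are nonnegative. Here $\Phi_{r-1,r-1}:=0$.

(ii) We may assume that $d:=d_r>0$. Consider \eqref{R} with $k=r$ and $\tau=d$. The vector $(v_1,\dots,v_r)$ solves it, since otherwise Lemma~\ref{lem:shape} would give $b=r$ and $d\le s<d$. Let $a$ be the least index with $c_{a,r}=d$. As $\Phi_{a,r}(d)=0$, the vector $(v_1,\dots,v_a,d,\dots,d)$ is a solution too. So $d_a\le d$ by \eqref{eq:obs}.

If $d_a=d$, then $c_{a',a}=d$ for some $a'<a$. Then $\Phi_{a',r}=\Phi_{a',a}+\Phi_{a,r}$ is negative immediately to the left of $d$, contrary to the choice of $a$. Hence $d_a<d$, and so $a\le p$. If $a=p$ we are done. If $a<p$, then $\Phi_{a,p}\ge0$ on $[d_p,\infty)$ and $d_p<d$. Therefore $\Phi_{p,r}\le\Phi_{a,r}<0$ immediately to the left of $d$, and $c_{p,r}=d$.

(iii) Consider \eqref{R} with $k=m$ and $\tau=0$, and write $u_{m+1}:=0$. By (i) and (ii) there is $t\in[v_{r+1},v_r)$ with $\Phi_{p,r}(t)<0$. Any feasible $u$ with $u_j=v_j$ for $j\le r$ and $u_{r+1}\le v_{r+1}$ is improved by giving $B_{p+1},\dots,B_r$ the value $t$. This proves the first assertion. It also shows that Lemma~\ref{lem:shape}, applied to $x^\star$, gives a run with $a<r$. Since $b=m$ or $b$ is unstable, we have $b\ge r$.

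The value $s$ of this run satisfies $s<d_r$. Indeed, $s<c_{a,r}$ if $b=r$, and $s\le v_{r+1}<d_r$ if $b>r$. By \eqref{eq:obs}, $d_a\le s<d_r$. So $a\le p$, and $x^\star$ equals $s$ on $B_{p+1}\cup\dots\cup B_r$.

It remains to include $B_{r+1}$ when $p=r-1$. In that case (ii) gives $q_{B_r}(t)<q_{B_r}(d_r)$ for $t$ immediately to the left of $d_r$. So $q_{B_r}'$ is positive at points $t<d_r\le\rho(B_r)$ arbitrarily near $d_r$, and hence on all of $(0,d_r)$ by Lemma~\ref{lem:scalar}(ii). If $s$ exceeded the value of $x^\star$ on $B_{r+1}$, lowering $x^\star$ on $B_r$ would reduce the cost.
\end{proof}

The numbers $c_{a,r}$ are roots of transcendental equations. We only need to compare them, and this can be done by eliminating $g$ between two such equations. An \emph{operation} will mean an arithmetic operation, a comparison, a square root, or an evaluation of $g$, of $g''$, or of $\rho(B)$ from $y_B$ and $\lambda_B$.

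\begin{lemma}\label{lem:compare}
Let $\Phi_1,\Phi_2$ be functions of the form $\Phi_{a,r}$, given by their coefficients of $1$, $t$, $t^2$ and $g(t)$. Let $c_1,c_2$ be the corresponding numbers $c_{a,r}$. Then $O(1)$ operations determine the sign of $c_1-s$ for a given $s\ge0$, and the sign of $c_1-c_2$.
\end{lemma}
\begin{proof}
Each $\Phi_i$ differs by a constant from $q_{A_i}$ for some block $A_i$. By Lemma~\ref{lem:scalar}(iii), $c_1>s$ if and only if $\Phi_1$ is negative at $s$ or at $\max\{s,\rho(A_1)\}$. Suppose that this test fails. Then $c_1=s$ if and only if either $s=0$, or $\Phi_1(s)=0$ and $s$ is not a local minimizer of $\Phi_1$. Lemma~\ref{lem:scalar}(iii) decides the last condition.

To compare $c_1$ with $c_2$, we may now assume that both are positive. The coefficient $\Lambda_i$ of $g$ in $\Phi_i$ is then positive, since a block $B_j$ with zero weights has $q_{B_j}\ge q_{B_j}(v_j)$ everywhere. The function
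$$
H:=\Lambda_2\Phi_1-\Lambda_1\Phi_2
$$
is a polynomial of degree at most two. Let $N$ consist of $\rho(A_1)$, $\rho(A_2)$ and, if $H$ is not identically zero, the positive roots of $H$. Compare $c_1$ and $c_2$ with these at most four numbers. This settles the question unless both lie in one component $I$ of $(0,\infty)\setminus N$.

In that case $\Phi_1$ has no local minimizer in $I$. It follows that $\Phi_1(t)$ has the sign of $t-c_1$ on $I$. Indeed, a zero to the right of $c_1$ would be a local minimizer, and a point $t<c_1$ with $\Phi_1(t)\ge0$ would force a local minimizer in $(t,c_1)$. Hence $H(c_2)=\Lambda_2\Phi_1(c_2)$ has the sign of $c_2-c_1$. The sign of $H$ is constant on $I$, so it can be read off at any point of $I$.
\end{proof}

\begin{algo}\label{alg}
Run PAV to obtain an admissible partition. Set $r:=0$ and $d_0:=-1$. Then repeat whichever of the following steps applies.
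\begin{enumerate}[(a)]
\item \emph{Case $d_r\le v_{r+1}$.} If $r=m$, stop and return the vector with values $v_j$ on the blocks $B_j$. Otherwise set $p:=r$ and increase $r$ by one. While $c_{p,r}\le d_p$, replace $p$ by $\pi(p)$. Then record $\pi(r):=p$ and $d_r:=c_{p,r}$.
\item \emph{Case $d_r>v_{r+1}$.} Set $p:=\pi(r)$ and merge $B_{p+1},\dots,B_{\max\{r,\,p+2\}}$ into one block. Pool this block with its right neighbor as long as pooling applies. Set $r:=p$, and let $m$, $B_j$ and $v_j$ refer to the new partition.
\end{enumerate}
Each $d_r$ with $r\ge1$ is stored as the list of coefficients of $\Phi_{\pi(r),r}$, and comparisons are made by Lemma~\ref{lem:compare}.
\end{algo}

We can now prove the main result.

\begin{theorem}\label{thm:linear}
Let $g$ satisfy \eqref{A}, and let $\lambda_1,\dots,\lambda_n\ge0$ and $z\in\R^n$ be arbitrary. Algorithm~\ref{alg} returns $x^\star$ in $O(n)$ operations, with an absolute implied constant. In particular, for the penalty \eqref{eq:f}, a global minimizer of \eqref{P1} is obtained exactly from one sort and $O(n)$ arithmetic operations, comparisons, square roots and logarithms.
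\end{theorem}
\begin{proof}
We claim that before each step the partition is admissible, the indices $1,\dots,r-1$ are stable, and the recorded $d_j$ and $\pi(j)$ are correct for $j\le r$. This is true at the start.

Consider step (a), after $r$ has been increased. The indices $1,\dots,r-1$ are now stable. The sequence $r-1,\pi(r-1),\pi(\pi(r-1)),\dots,0$ lists the indices $p<r$ such that $d_p<d_j$ whenever $p<j<r$. The true value of $\pi(r)$ is one of them. For $p>\pi(r)$ we have $c_{p,r}\le d_r\le d_p$, so the loop continues. For $p=\pi(r)$, Proposition~\ref{prop:stable}(ii) gives $c_{p,r}=d_r>d_p$, so the loop stops and records the correct values.

In step (b), $x^\star$ is constant on the merged block by Proposition~\ref{prop:stable}(iii), and pooling preserves this. By Lemma~\ref{lem:scalar}(iv), the value of the resulting block is at most the old $v_{p+1}$. So the new partition is admissible. The blocks $B_1,\dots,B_p$ are unchanged, and hence so are the records up to $p$ and the stability of $1,\dots,p-1$. The claim follows. When the algorithm stops, all indices are stable, and the output is $x^\star$ by Proposition~\ref{prop:stable}.

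We turn to the cost. There are at most $n$ merges of two blocks in total. Step (b) lowers $r$ by $r-p$ and performs at least $\max\{r-p-1,1\}\ge(r-p)/2$ merges. So it occurs at most $n$ times, and lowers $r$ by at most $2n$ altogether. Consequently step (a) increases $r$ at most $3n$ times. Each time, the length of the chain $r,\pi(r),\pi(\pi(r)),\dots,0$ changes by one minus the number of passes through the loop, whereas step (b) shortens this chain by one. Hence there are at most $3n$ passes in all.

Keep $B_1,\dots,B_r$ in an array and the remaining blocks on a stack, so that no renumbering is needed. Store the partial sums of the $y_i$, of the $\lambda_i$, and of the numbers $q_{B_j}(v_j)$ for $j\le r$. Then each merge and each list of coefficients costs $O(1)$ operations, as does each comparison by Lemma~\ref{lem:compare}. The last assertion follows from Lemma~\ref{lem:sort} and \eqref{eq:rho}.
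\end{proof}

\section{When the Reweighted $\ell_1$ Algorithm Fails for $\prox_f$}\label{sec:rw}
Let $g$ be the logarithm in \eqref{eq:f}. Replacing $g$ in $Q$ by its tangents at the current iterate, as in \cite{CWB}, gives the iteration
\begin{equation}\label{eq:irl1}
x^{(k+1)}=T(x^{(k)}),\qquad T(x):=\Pi\left(\Big(y_i-\frac{\lambda_i}{\epsilon+x_i}\Big)_{i=1}^n\right)=\Pi\big(x-\nabla Q(x)\big).
\end{equation}
Here $\Pi$ is the projection onto $\Rd$. It is given by the classical formula of isotonic regression \cite{RWD},
\begin{equation}\label{eq:minmax}
\Pi(\xi)_i=\max\Big\{0,\ \min_{j\le i}\max_{l\ge i}\frac{\xi_j+\dots+\xi_l}{l-j+1}\Big\}.
\end{equation}
We show that, unless the initial guess is small, this iteration reproduces only the first stage of Algorithm~\ref{alg}.

\begin{lemma}\label{lem:prefix}
If $B$ is a block formed by PAV and $E$ is an initial segment of $B$, then $\rho(E)\le\rho(B)$.
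\end{lemma}
\begin{proof}
We argue by induction, the claim being trivial for singletons. Let $B=A\cup C$ be formed by pooling, so that $\rho(A)\le s:=\rho(C)$. By the claim for $A$, it suffices to treat $E=A\cup C_1$, where $C_1$ is a proper and possibly empty initial segment of $C$. Put $C_2:=C\setminus C_1$ and $t:=\rho(E)$, and assume that $t>0$. The claim for $C$ and Lemma~\ref{lem:scalar} give $t\le s$ and
$$
q_E'(s)\ge0\ge-q_{C_1}'(s)=q_{C_2}'(s).
$$
By Lemma~\ref{lem:cross}, $\bar q_{C_2}'(t)\le\bar q_E'(t)=0$. Hence $q_B'(t)\le0$, and $t\le\rho(B)$.
\end{proof}

\begin{theorem}\label{thm:irl1}
Let $\theta:=\max\{0,\max_i\sqrt{\lambda_i}-\epsilon\}$. Suppose that $x^{(0)}\in\Rd$ satisfies $x^{(0)}_i\ge\min\{\hat x_i,\theta\}$ for all $i$; this is the case for $x^{(0)}=y$. Then the iteration \eqref{eq:irl1} converges to the PAV vector $\hat x$. The limit lies in $M$ if and only if every index of the PAV partition is stable. If $\theta=0$, then the iteration converges to the unique minimizer from every initial guess in $\Rd$.
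\end{theorem}
\begin{proof}
By \eqref{eq:minmax}, the map $T$ is continuous and preserves the coordinatewise order, and $T(x)\le\Pi(y)=y$. Its fixed points are the $x\in\Rd$ such that
\begin{equation}\label{eq:vi}
\langle\nabla Q(x),x'-x\rangle\ge0\quad\text{for all }x'\in\Rd.
\end{equation}

First, every fixed point $x$ satisfies $x\le\hat x$. Otherwise let $i$ be the first index with $s:=x_i>\hat x_i$. It is the first index of a PAV block. Let $l$ be the last index with $x_l=s$. Lowering $x$ on $[i,l]$ is feasible, so $q_{[i,l]}'(s)\le0$ by \eqref{eq:vi}. But $[i,l]$ is a disjoint union of initial segments $E$ of PAV blocks, and each has $\rho(E)\le\hat x_i<s$ by Lemma~\ref{lem:prefix}. Thus $q_{[i,l]}'(s)>0$, a contradiction.

Next put $u_i:=\min\{\hat x_i,\theta\}$. We show that $T(u)\ge u$. Let $B$ be a PAV block on which $u$ has a positive value $s$, and let $F$ be a final segment of $B$. Lemma~\ref{lem:prefix} and $q_B'(\rho(B))=0$ give $q_F'(\rho(B))\le0$. Every $q_i'$ is strictly increasing on $[\theta,\infty)$, so $q_F'(s)\le0$ as well. Now let $u_i>0$, and let $l$ be the end of the PAV block containing $i$. For each $j\le i$, the block $[j,l]$ is a disjoint union of such final segments. Hence the average of $u-\nabla Q(u)$ over $[j,l]$ is at least that of $u$, which is at least $u_i$. By \eqref{eq:minmax}, $T(u)\ge u$.

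The same argument gives $T(\hat x)\ge\hat x$. The iterates of $\hat x$ thus increase to a fixed point, which is at most $\hat x$. So $T(\hat x)=\hat x$, and in particular $\hat x\le y$. If $x\ge u$ is any fixed point, adding the inequalities \eqref{eq:vi} for $x$ and $\hat x$ gives
$$
\sum_{i=1}^n\big(q_i'(\hat x_i)-q_i'(x_i)\big)(\hat x_i-x_i)\le0.
$$
If $x_i\ne\hat x_i$, then $\theta\le x_i<\hat x_i$ and the $i$th term is positive. Therefore $x=\hat x$.

The sequence $T^k(u)$ increases and the sequence $T^k(y)$ decreases. Both converge to fixed points that dominate $u$, and hence to $\hat x$. Since $T^k(u)\le x^{(k)}\le T^{k-1}(y)$ for $k\ge1$, the iteration converges to $\hat x$. The criterion for $\hat x\in M$ follows from Proposition~\ref{prop:stable}, applied to the first unstable index if there is one. If $\theta=0$, then $Q$ is strictly convex on $\Rd$, and \eqref{eq:vi} characterizes its minimizer.
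\end{proof}

For $n=1$ this recovers \cite[Theorem~2 and Theorem~3(i)]{PST}. In that case a wrong limit is corrected by replacing it with zero. It is natural to ask whether, for general $n$, it suffices to replace a tail of $\hat x$ with zeros. Comparing PAV solutions padded with zeros is the idea behind the D-PAV heuristic of \cite{GMS}. The answer is negative, even for decreasing weights.

\begin{example}\label{ex}
Let $n=2$, $\epsilon=13$, $(\lambda_1,\lambda_2)=(399,17)$ and $y=(27,5)$. Then
$$
q_1'(t)=\frac{(t-6)(t-8)}{t+13},\qquad q_2'(t)=\frac{(t+12)(t-4)}{t+13},\qquad q_1'(t)+q_2'(t)=\frac{2t(t-3)}{t+13}.
$$
So $\hat x=(8,4)$, and by \eqref{eq:run} the only possible minimizers are $(8,4)$, $(8,0)$, $(0,0)$ and $(3,3)$. We have
$$
q_1(8)-q_1(4)\ge\frac1{19}\int_4^8(t-6)(t-8)\,dt=\frac{16}{57}>0.
$$
Together with the signs of the derivatives, this gives $Q(8,0)>Q(8,4)>Q(4,4)>Q(3,3)$ and $Q(0,0)>Q(3,3)$. Hence $M=\{(3,3)\}$, and no truncation of $\hat x$ is optimal. The iteration \eqref{eq:irl1} also fails from the origin, which is a fixed point.
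\end{example}

The answer is positive if the weights do not fall too quickly. We prove this for every $g$ satisfying \eqref{A}. For $t>0$ put
$$
h(t):=g(t)-tg'(t)=-\int_0^tsg''(s)\,ds,\qquad \kappa(t):=\frac{t^2}{2h(t)}.
$$
The integral formula holds because $0\le tg'(t)\le g(t)\to0$ as $t\to0$. The function $h$ is positive and increasing. The function $\kappa$ is strictly increasing, since $1/\kappa(t)=-2\int_0^1sg''(ts)\,ds$. Let $\theta_j$ be the positive zero of $q_j''=1+\lambda_jg''$, with $\theta_j:=0$ if there is none. As \eqref{A} forces $g''(t)\to0$ at infinity, $q_j''$ is negative exactly on $(0,\theta_j)$.

\begin{theorem}\label{thm:trunc}
Let $g$ satisfy \eqref{A}. Suppose that $\lambda_1\ge\dots\ge\lambda_n\ge0$ and that
\begin{equation}\label{eq:H}
\frac{\lambda_j+\dots+\lambda_n}{n-j+1}\ge\kappa(\theta_j)\quad\text{whenever }\theta_j>0.
\end{equation}
Then $x^\star=(\hat x_1,\dots,\hat x_k,0,\dots,0)$, where $k$ is the largest minimizer of $\sum_{i=1}^kq_i(\hat x_i)$ over $0\le k\le n$.
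\end{theorem}
\begin{proof}
The vector $x^\star$ is constant on the PAV blocks, and $x^\star\le\hat x$ by Lemma~\ref{lem:shape}. Suppose that some run of $x^\star$ with value $s>0$ contains an index at which $x^\star$ and $\hat x$ differ. Let $j$ be the first index of this run and $B$ the PAV block starting at $j$. Then $s<\rho(B)$. Raising $x^\star$ slightly on $B$ is feasible, so $q_B'(s)\ge0$, and $q_B''(s)<0$ by Lemma~\ref{lem:scalar}(ii). Since $\lambda_j\ge\lambda_B$, it follows that $s<\theta_j$.

Let $l$ be the last index with $x_l^\star>0$. For $j\le i\le l$ we get $\kappa(x_i^\star)<\kappa(\theta_j)\le\lambda_{[j,n]}\le\lambda_{[j,l]}$. By \eqref{eq:run}, the numbers $x_i^\star q_i'(x_i^\star)$ sum to zero over each positive run. Moreover $q_i(t)-tq_i'(t)=(\lambda_i-\kappa(t))h(t)$. Therefore
$$
\sum_{i=j}^lq_i(x_i^\star)=\sum_{i=j}^l\big(\lambda_i-\kappa(x_i^\star)\big)h(x_i^\star)>\sum_{i=j}^l\big(\lambda_i-\lambda_{[j,l]}\big)h(x_i^\star)\ge0.
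$$
The last step is Chebyshev's sum inequality for two nonincreasing sequences. Replacing $x_j^\star,\dots,x_l^\star$ by zeros reduces the cost, a contradiction. So $x^\star$ is a truncation of $\hat x$. All truncations are feasible and $x^\star$ is the greatest minimizer, which identifies $k$.
\end{proof}

Hypothesis~IV.2 of \cite{GMS} implies \eqref{eq:H}. For the block $[j,n]$ and its first index, that hypothesis asks that the jump $s$ of the scalar proximity operator with weight $\lambda_{[j,n]}$ be at least $\theta_j$. At a positive jump the scalar objective $\frac12t^2-yt+\lambda_{[j,n]}g(t)$ and its derivative both vanish at $t=s$, so $\kappa(s)=\lambda_{[j,n]}$. Thus the hypothesis under which \cite[Theorem~IV.3]{GMS} gives a necessary condition already yields a formula for a global minimizer. For the logarithm, \eqref{eq:H} reads
$$
\lambda_{[j,n]}\ge\frac{(\sqrt{\lambda_j}-\epsilon)^2}{2\big(\log(\sqrt{\lambda_j}/\epsilon)-1+\epsilon/\sqrt{\lambda_j}\big)}\quad\text{whenever }\sqrt{\lambda_j}>\epsilon.
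$$
For $g(t)=t^\nu$ it reads $\lambda_{[j,n]}\ge\nu\lambda_j/2$.

\section{Solutions to Problem~\eqref{P2}}\label{sec:matrix}
For $x\in\R^n$, let $\Diag(x)$ be the $n_1\times n_2$ matrix with $x$ on its diagonal and zeros elsewhere. Let $\mathcal O(Z)$ be the set of pairs of orthogonal matrices $(U,V)$ such that $Z=U\Diag(\sigma(Z))V^\top$. Von Neumann's trace theorem states that $\langle X,Z\rangle\le\langle\sigma(X),\sigma(Z)\rangle$, with equality if and only if $\mathcal O(X)\cap\mathcal O(Z)\ne\emptyset$; see \cite{LS}.

\begin{theorem}\label{thm:matrix}
Let $g$ satisfy \eqref{A}, let $\lambda_1,\dots,\lambda_n\ge0$, and let $M$ be the set given by Theorem~\ref{thm:set} for $y=\sigma(Z)$. The solutions of \eqref{P2} are exactly the matrices
$$
U\Diag(x)V^\top,\qquad (U,V)\in\mathcal O(Z),\quad x\in M.
$$
Given a singular value decomposition of $Z$, one solution is obtained in this factored form in $O(n)$ operations.
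\end{theorem}
\begin{proof}
The objective of \eqref{P2} equals
$$
Q(\sigma(X))+\frac12\|Z\|_F^2+\big(\langle\sigma(X),\sigma(Z)\rangle-\langle X,Z\rangle\big).
$$
By the trace theorem it is at least $\mu_1+\frac12\|Z\|_F^2$, with equality if and only if $\sigma(X)\in M$ and $\mathcal O(X)\cap\mathcal O(Z)\ne\emptyset$. These conditions describe the stated matrices. The operation count is that of Theorem~\ref{thm:linear}.
\end{proof}

This reduction is the one used in \cite{CDC,PST}. What is new is the solution of the resulting vector problem when the order constraints are active. Equal weights give \cite[Theorem~4]{PST}.

\section{Conclusions}\label{sec:conclusions}
The log-sum proximity operator remains explicitly solvable, in linear time after sorting, when each ordered magnitude or singular value carries an arbitrary nonnegative weight. The reason is a single-crossing property that comes from the order of the data. The reweighted $\ell_1$ method started from the data converges to the PAV vector. Truncation corrects this vector under condition \eqref{eq:H}, but not in general, whereas the additional merges of Algorithm~\ref{alg} always lead to a global minimizer. We have not studied the effect of rounding errors, or the limits of the reweighted method from initial guesses outside the range of Theorem~\ref{thm:irl1}.

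\end{document}
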